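# How Long Can the Central Path of a $P_*(\kappa)$ Linear Complementarity Problem Avoid Its Three Rates?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Linear Complementarity Problem (LCP) with an $n\times n$ $P_*(\kappa)$ matrix and an interior point. Along its central path each variable is eventually of order $1$, $\sqrt\mu$ or $\mu$, and Illés, Peng, Roos and Terlaky used two condition numbers to quantify when this behavior sets in. We determine how far these condition numbers can be dispensed with.

Call $\log\mu$ exceptional if some local exponent $d\log x_i/d\log\mu$ is at distance more than $1/10$ from $\{0,\frac12,1\}$. For all $n\ge4$ and $\kappa\ge0$ we construct a problem whose exceptional set has measure $\Omega(2^n\log(2+\kappa))$. This is optimal up to a factor $\mathcal O(n^2\log n)$: we prove that for arbitrary real data the measure is $\mathcal O(n^22^n\log(n(2+\kappa)))$. We also show that, already for skew-symmetric matrices, a variable can keep any prescribed exponent in $[0,1]$, to any fixed accuracy, while $\log\mu$ runs through an interval of length $2^{\Omega(n)}$.

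**Key words:** *linear complementarity problems, $P_*(\kappa)$ matrices, central path, optimal partition, Tapia indicators, lower bounds.*

**AMS Subject Classification:** 90C33

## 1 Introduction

We study the problem

$$(LCP)\qquad s=Mx+q,\quad x\ge0,\quad s\ge0,\quad xs=0,$$

where $M$ is a real $n\times n$ $P_*(\kappa)$ matrix and $xs$ is the coordinatewise product. We always assume that there is an interior point, that is, an $x>0$ with $Mx+q>0$. For each $\mu>0$ there is then a unique interior point with $x_is_i=\mu$ for all $i$ [11]. These points form the central path.

Illés, Peng, Roos and Terlaky [10] round a point near this path to a maximally complementary solution. Their procedure rests on a trichotomy. As $\mu\to0$, the variable $x_i$ has order $1$, $\mu$ or $\sqrt\mu$, according as $i$ lies in the class $B$, $N$ or $T$ of the optimal partition. They prove that the three classes are separated once

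$$\mu<\frac{\sigma_{LCP}^2}{\nu_{LCP}^2\,n^2(1+4\kappa)^2},\tag{1}$$

where $\sigma_{LCP}$ and $\nu_{LCP}$ are condition numbers. The limiting behavior of the path was also analyzed by Monteiro and Tsuchiya [13] and by Stoer and Wechs [15].

Any threshold such as (1) must depend on the data, because multiplying $q$ by a positive constant rescales $\mu$. One can still hope for a data-free improvement of another kind: the trichotomy might hold at *most* scales, with a partition that depends on the scale. To make this precise, put $\lambda=\log\mu$ and define the *local exponents* and the *exceptional set* by

$$u_i(\lambda):=\frac{d\log x_i}{d\lambda},\qquad 
\mathcal E_\epsilon:=\Big\{\lambda\in\mathbb R:\ \operatorname{dist}\big(u_i(\lambda),\{0,\tfrac12,1\}\big)>\epsilon\ \text{ for some } i\Big\}.$$

The local exponent of $s_i$ is $1-u_i$. On the central path, $1-u_i$ and $u_i$ are the Tapia indicators [8] of the affine-scaling step, a standard tool for guessing the optimal partition. So $\mathcal E_\epsilon$ consists of the scales at which these indicators fit no partition at all.

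Our main result determines how large this set can be. For $n\ge4$, $\kappa\ge0$ and $0<\epsilon\le1/10$,

$$2^{n-4}\log\frac{9(1+4\kappa)}8\ \le\ \sup_{M,q}|\mathcal E_\epsilon|\ \le\ \frac{C}{\epsilon^2}\,n^2\,2^n\log\big(2n(1+4\kappa)\big).\tag{2}$$

Here $C$ is an absolute constant, and the supremum is over all $P_*(\kappa)$ problems of dimension $n$ with an interior point. Thus both condition numbers can be removed, and the dependence on $\kappa$ is only logarithmic. Neither the base $2$ nor the logarithm can be improved. In particular, for sufficient matrices there is no bound in terms of $n$ alone.

A second example shows that other rates need not be brief transitions between the three familiar ones. For any $\theta\in[0,1]$ and any fixed accuracy, a variable of a skew-symmetric problem can have local exponent close to $\theta$ over a doubly exponential range of $\mu$.

The closest earlier results concern Linear Optimization (LO), where only the limiting exponents $0$ and $1$ occur. Vavasis and Ye [16] split the central path into curved and nearly straight parts. Monteiro and Tsuchiya [14] bounded a curvature integral, and with it the logarithmic length of the curved parts, in terms of a condition number of the constraint matrix. Allamigeon, Dadush, Loho, Natura and Végh [2] decomposed the path into at most exponentially many "polarized" segments, whatever the data. On each segment the variables follow the two rates up to polynomial factors.

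In the other direction, Allamigeon, Benchimol, Gaubert and Joswig [1] found LO central paths with exponentially many turns. Allamigeon, Gaubert and Vandame [3] obtained about $2^{n/2}$ turns with $n$ inequalities. Those papers count turns, whereas we measure the time spent at other rates.

For LCPs a curvature integral was studied by Zhao and Zhu [18]. Recently E.-Nagy and Végh [7] bounded the least admissible $\kappa$ in terms of the input length, and Ma, Végh and Vladu [12] reduced the dependence on $\kappa$ in iteration bounds to a square root. We know of no earlier bound on $|\mathcal E_\epsilon|$ in terms of $n$ and $\kappa$, and of no lower bound that grows with $\kappa$.

Three of our ideas are borrowed. The examples double the number of turns at each stage, as do those in [1, 3], and they do so by a hyperbolic version of the folding of Ben-Tal and Nemirovski [4]. Our fold preserves the complementarity gap exactly, which gives the central path in closed form. Bézout counts on central curves appear in Dedieu, Malajovich and Shub [6]. Finally, the induction in Lemma 5.2 adapts Nagumo's weighted Cauchy estimates, as presented by Walter [17].

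Section 2 collects preliminaries. Section 3 proves the lower bound in (2), Section 4 treats arbitrary rates, and Section 5 proves the upper bound. Section 6 contains some closing remarks.

We write $K:=1+4\kappa$ and $D:=d/d\lambda$. The all-one vector is $\mathbf 1$, and $X,S$ are the diagonal matrices of $x,s$. Logarithms are natural, and $|\mathcal E_\epsilon|$ denotes Lebesgue measure.

## 2 Preliminaries

The matrix $M$ belongs to $P_*(\kappa)$ if, for every $\xi\in\mathbb R^n$, the products $\tau_j=\xi_j(M\xi)_j$ satisfy

$$K\sum_{\tau_j>0}\tau_j+\sum_{\tau_j<0}\tau_j\ge0 .$$

The following consequence will be used repeatedly. For $U\ge0$,

$$\tau_j\le U\ \text{ for all } j\quad\Longrightarrow\quad \tau_j\ge-nKU\ \text{ for all } j.\tag{3}$$

For example, if $x,s>0$ and $(S+XM)\xi=0$, then $\tau_j=-s_j\xi_j^2/x_j\le0$, so (3) forces $\xi=0$. Hence the Jacobian of $x\mapsto x(Mx+q)$ is nonsingular at interior points, and the central path is real analytic in $\lambda$.

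Exponents outside $[0,1]$ cannot last long without interruption. This is a form of the well-known near-monotonicity of the path (compare [10, Theorem 3.1]).

**Lemma 2.1** *Let $\epsilon>0$. If $u_i\ge1+\epsilon$ throughout an interval of length $H$, or $u_i\le-\epsilon$ throughout it, then $H\le\epsilon^{-1}\log(nK+2)$.*

**Proof:** Let the interval be $[\lambda_0,\lambda_0+H]$. Put $\xi=x(\lambda_0+H)-x(\lambda_0)$ and $\rho_j=x_j(\lambda_0+H)/x_j(\lambda_0)$. Then

$$e^{-\lambda_0}\xi_j(M\xi)_j=e^H+1-\rho_j-e^H/\rho_j\le e^H .$$

One of $\rho_i$ and $e^H/\rho_i$ is at least $e^{(1+\epsilon)H}$. So (3) gives $e^{(1+\epsilon)H}-2e^H\le nKe^H$. □

## 3 A problem with a large exceptional set

### 3.1 Folding chains

Let $m\ge2$ and let $L_1,\dots,L_{m-1}$ be real numbers. Put $c_1=1$ and $c_{k+1}=e^{-L_k}c_k$. For $x\in\mathbb R^m$ and $b\in\mathbb R$ define

$$s_k:=c_kb+\sum_{j<k}\frac{c_k}{c_j}x_j-\sum_{j>k}\frac{c_j}{c_k}x_j,\qquad 1\le k\le m.\tag{4}$$

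We call this skew-symmetric system a *chain*. To analyze it we introduce

$$a_k:=\sum_{j\ge k}\frac{c_j}{c_k}x_j,\qquad b_k:=c_kb+\sum_{j<k}\frac{c_k}{c_j}x_j,\qquad P_k:=\sum_{j\ge k}x_js_j .$$

Then $s_k=b_k-a_k+x_k$, $b_1=b$, $a_m=x_m$ and $b_m=s_m$. Moreover,

$$a_k-x_k=e^{-L_k}a_{k+1},\qquad b_k+x_k=e^{L_k}b_{k+1}\qquad(k<m).\tag{5}$$

**Lemma 3.1** *A chain has the following properties.*

*(i) $a_kb_k=P_k$ for all $k$.*

*(ii) If $x,s>0$, then $a_k=\sqrt{P_k}\,e^{g_k}$ and $b_k=\sqrt{P_k}\,e^{-g_k}$, where the real numbers $g_k$ satisfy*

$$g_{k+1}=L_k-\varphi_k(g_k),\qquad \varphi_k(g):=\operatorname{arcosh}\Big(\sqrt{P_k/P_{k+1}}\,\cosh g\Big).\tag{6}$$

*(iii) Let $a,b>0$, and let $\pi_1,\dots,\pi_m>0$ have sum $ab$. Then there is an $x>0$ with $a_1=a$ and $x_ks_k=\pi_k$ for all $k$.*

**Proof:** We have

$$(a_k-x_k)(b_k+x_k)=a_kb_k-x_ks_k.\tag{7}$$

Together with (5) and $a_mb_m=x_ms_m$, this gives (i).

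If $x,s>0$, then $a_k>0$, and $b_k>0$ by (i). So $g_k$ is well defined. The two quantities in (5) equal $\sqrt{P_{k+1}}\,e^{\mp(L_k-g_{k+1})}$. The second exceeds the first by $x_k+s_k>0$, so $L_k-g_{k+1}>0$. Their sum is $a_k+b_k=2\sqrt{P_k}\cosh g_k$. This proves (ii).

For (iii), start with $a_1=a$ and $b_1=b$. Given $a_k,b_k>0$ with product $\sum_{j\ge k}\pi_j$, let $x_k$ be the positive root of $x_k(b_k-a_k+x_k)=\pi_k$. If $k<m$, then by (7) the equations (5) define positive numbers $a_{k+1},b_{k+1}$ with product $\sum_{j>k}\pi_j$. If $k=m$, then (7) gives $x_m=a_m$. Hence the numbers $a_k,b_k$ so constructed are those associated with $x$ and $b$. □

In our applications the ratios $P_k/P_{k+1}$ do not depend on $\mu$, so each $\varphi_k$ is a fixed even function. Differentiation gives

$$\varphi_k'(g)=\frac{\sinh g}{\sqrt{\sinh^2g+1-P_{k+1}/P_k}},\tag{8}$$

and we have

$$\tanh|g|\le|\varphi_k'(g)|\le1,\qquad |g|\le\varphi_k(g)\le|g|+\varphi_k(0).\tag{9}$$

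Thus (6) is a smoothed version of the tent map $g\mapsto L_k-|g|$.

### 3.2 The example

Let $n\ge4$, $m=n-2$ and $d=1/K$. Take a chain with $b=1$ and $L_k=2^{m-k}L$, where $L>0$ will be chosen large. We replace its last pair by three pairs.

The variables of the problem are $x_1,\dots,x_{m-1},y_1,y_2,y_3$, and in (4) we substitute $x_m:=y_1+y_2$. The slacks are $s_1,\dots,s_{m-1}$ and

$$t_1:=s_m-y_2-y_3,\qquad t_2:=s_m+y_1+y_3,\qquad t_3:=K(y_1-y_2).\tag{10}$$

**Lemma 3.2** *This problem has a $P_*(\kappa)$ matrix and an interior point.*

**Proof:** From (10) we obtain the identity

$$y_1t_1+y_2t_2+d\,y_3t_3=x_ms_m.\tag{11}$$

The linear part of the slack map is obtained by putting $b=0$, and in that case $P_1=a_1b_1=0$. So for every $\xi$ the products $\tau_j=\xi_j(M\xi)_j$ satisfy $\tau_1+\dots+\tau_{n-1}+d\tau_n=0$. All coefficients lie in $[d,1]$. Hence $\sum_{\tau_j>0}\tau_j+d\sum_{\tau_j<0}\tau_j\ge0$, which is the $P_*(\kappa)$ property.

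By Lemma 3.1(iii), the chain with $b=1$ has a point with $x,s>0$. Taking $y_2=y_3>0$ small and $y_1=x_m-y_2$ gives an interior point. □

The chain makes $g_m$ sweep a long interval $2^{m-1}$ times. In each sweep the leading terms of $y_1$ and $y_2$ cancel for a time of order $\log K$, which gives $t_3$ an exceptional exponent. The next proof makes this quantitative.

**Theorem 3.1** *Let $n\ge4$ and $\kappa\ge0$. If $L$ is sufficiently large, then in the above problem $u_n(\lambda)\notin[-\frac1{10},\frac{11}{10}]$ on a set of measure at least $2^{n-4}\log(9K/8)$. In particular,*

$$|\mathcal E_{1/10}|\ge2^{n-4}\log\frac{9(1+4\kappa)}8 .$$

**Proof:** On the central path $x_m=y_1+y_2>0$, and $x_ms_m=(2+d)\mu$ by (11). Hence Lemma 3.1(ii) applies, with $P_k=(m-k+2+d)\mu$. Since $b_1=1$, we have $g_1=\frac12\log P_1$ and $Dg_1=\frac12$.

We first describe the motion of $g_m$. Define $G_1=g_1$ and $G_{k+1}=L_k-|G_k|$. Since $P_k/P_{k+1}\le3/2$, we have $\varphi_k(0)<1$. So (6) and (9) give $|g_k-G_k|\le m$ for all $k$.

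Let $j$ be one of the $2^{m-1}$ odd integers with $|j|<2^{m-1}$, and let $I_j$ be the interval of those $\lambda$ for which $|g_1-2jL|\le L$. These intervals are disjoint. At the midpoint of $I_j$, induction on $k\le m-1$ shows that $G_k$ is an odd multiple of $2L$ with $|G_k|<2L_k$. Here we use that $L_1,\dots,L_{m-2}$ are multiples of $4L$. Since $L_{m-1}=2L$, it follows that $|G_{m-1}|=2L$ and $G_m=0$ at the midpoint.

Each $G_k$ is a $1$-Lipschitz function of $g_1$. So $|G_k|\ge L$ on $I_j$ for $k<m$. Consequently $G_m$ is an affine function of $g_1$ on $I_j$, with slope $\pm1$ and range $[-L,L]$. Thus on $I_j$ we have $|g_k|\ge L-m$ for $k<m$, and $g_m$ takes every value in $[-L+m,L-m]$. For large $L$, the chain rule and (9) give

$$0.495\le|Dg_m|\le0.5\quad\text{on } I_j.\tag{12}$$

Next we solve for the last three pairs. Since $t_3>0$, we may write $y_1=x_m(1+r)/2$ and $y_2=x_m(1-r)/2$ with $0<r<1$. By (10), $t_2-t_1=x_m+2y_3$. Substitute $t_1=\mu/y_1$, $t_2=\mu/y_2$ and $y_3=d\mu/(x_mr)$, and multiply by $x_m/\mu$. The result is

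$$F(r):=\frac{4r}{1-r^2}-\frac{2d}r=\frac{x_m^2}{\mu}=(2+d)e^{2g_m}.\tag{13}$$

The function $F$ is strictly increasing. With $w=r^2$, put

$$\psi:=\frac{F(r)}{rF'(r)}=\frac{2/(1-w)-d/w}{2(1+w)/(1-w)^2+d/w}.$$

Differentiating (13) and $t_3=Kx_mr$ gives

$$D\log r=2\psi\,Dg_m,\qquad 1-u_n=D\log t_3=\tfrac12+(1+2\psi)Dg_m.\tag{14}$$

Suppose that $2d/3\le w\le3/4$. Then $F(r)>0$ and $\psi\le1$. We also have $\psi\ge1/9$. Indeed, since $d/w\le3/2$, it suffices to check that $18(1-w)-2(1+w)\ge15(1-w)^2$. This is the inequality $1+10w-15w^2\ge0$, which holds on $[0,3/4]$.

If $L$ is large, then by (13) the quantity $w$ runs through all of $[2d/3,3/4]$ within each $I_j$. While it does so, (12) and (14) give

$$\big|u_n-\tfrac12\big|\ge\tfrac{11}9\cdot0.495=0.605,\qquad |D\log r|\le1 .$$

The total change of $\log r$ is $\frac12\log(9K/8)$, so the passage occupies a $\lambda$-interval of at least this length. Summing over the $2^{n-3}$ intervals $I_j$ proves the theorem. □

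## 4 Every rate between 0 and 1 can persist

With other parameters, a chain drives $g_m$ close to zero. Then $x_m$ is nearly a constant multiple of $\sqrt{a_1b}$. As is customary in conic modelling, we obtain other powers by taking geometric means repeatedly.

**Theorem 4.1** *Let $\theta\in[0,1]$, and let $h\ge\ell\ge1$ be integers. There is a problem of dimension $n\le15\ell^2h$, with a skew-symmetric matrix and an interior point, such that for some index $i$*

$$|u_i(\lambda)-\theta|\le2^{1-\ell}\qquad\text{whenever } |\lambda|\le2^h .$$

**Proof:** Choose $\beta_1,\dots,\beta_\ell\in\{0,1\}$ such that the recursion $\theta_0=0$, $\theta_r=(\theta_{r-1}+\beta_r)/2$ ends with $|\theta_\ell-\theta|\le2^{-\ell}$. Put

$$m=3h+4,\qquad w_r=1+(\ell-r)(m-1)\quad(0\le r\le\ell),\qquad \omega=1+\sum_{r=1}^\ell w_{r-1}\beta_r .$$

We construct an LO problem whose variables are a scalar $t$ and the vectors $x^{(1)},\dots,x^{(\ell)}$ of $\ell$ chains of length $m$. Write $\alpha_0=1$ and $\alpha_r=x^{(r)}_m$. The chains are linked by the affine relations

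$$a_1^{(r)}=\alpha_{r-1},\qquad b^{(r)}=\gamma_rt^{\beta_r}.\tag{15}$$

The constants $\gamma_r>0$ and the parameters of the chains are fixed below. We minimize $\omega t$ subject to

$$t\ge0,\qquad\alpha_\ell\ge0,\qquad x_k^{(r)}\ge0,\ \ s_k^{(r)}\ge0\ \ (k<m),\qquad s_m^{(r)}\ge0,$$

for $1\le r\le\ell$, where the last inequality is listed $w_r$ times. The number of inequalities is

$$n=2+\sum_{r=1}^{\ell}\big(2(m-1)+w_r\big)\le2\ell^2m+1\le15\ell^2h .$$

Let $\Phi$ be the sum of the logarithms of the $n$ slacks. If all slacks are positive, then (15) and downward induction show that all $\alpha_r$ are positive. By Lemma 3.1(i) and the weighted arithmetic-geometric mean inequality,

$$\sum_{k<m}\log\big(x^{(r)}_ks^{(r)}_k\big)+w_r\log\big(\alpha_rs_m^{(r)}\big)\le w_{r-1}\log\big(\alpha_{r-1}b^{(r)}\big)+\text{const}.$$

Equality holds exactly when the $m$ products of chain $r$ are proportional to $(1,\dots,1,w_r)$. When we sum over $r$, the terms $w_r\log\alpha_r$ telescope, and we obtain $\Phi\le\omega\log t+\text{const}$. By Lemma 3.1(iii), equality can be attained for every $t>0$. Hence $\Phi-\omega t/\mu$ has a maximizer. At this point $t=\mu$, and in chain $r$

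$$P_k/P_{k+1}=(m-k+w_r)/(m-k-1+w_r).$$

These ratios determine the functions $\varphi_k$ of chain $r$, independently of its parameters. We now set $L_k=\varphi_k(0)+2^{h-k-1}$. We then choose $\gamma_1,\gamma_2,\dots$ in turn so that $g_1=0$ at $\lambda=0$ in every chain.

Since $\varphi_k(0)\le\varphi_k(g)\le\varphi_k(0)+|g|$, the bound $|g_k|\le2^{h-k}$ implies $|g_{k+1}|\le2^{h-k-1}$. Let $\chi_r$ be the derivative of $g_m$ with respect to $g_1$ in chain $r$. We always have $|\chi_r|\le1$. If $|g_1|\le2^{h-1}$, then (8) with $k=m-1$, together with $w_r+1\le\ell m\le7h^2$, gives

$$|\chi_r|\le\sqrt{w_r+1}\,\sinh\big(2^{-2h-3}\big)\le2^{-h}.\tag{16}$$

Put $v_r=D\log\alpha_r$, so that $v_0=0$. In chain $r$ we have

$$g_1=\tfrac12\log\big(\alpha_{r-1}/b^{(r)}\big),\qquad \log\alpha_r=\tfrac12\log\big(\alpha_{r-1}b^{(r)}\big)+g_m+\text{const}.$$

Therefore

$$v_r=\tfrac12(v_{r-1}+\beta_r)+\tfrac12\chi_r(v_{r-1}-\beta_r).$$

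This is a convex combination of $v_{r-1}$ and $\beta_r$. So $v_r\in[0,1]$ for all $r$ and $\lambda$, and $|Dg_1|\le\frac12$ in every chain. Hence (16) holds for $|\lambda|\le2^h$. Induction on $r$ gives $|v_r-\theta_r|\le2^{-h}$ there, and so $|v_\ell-\theta|\le2^{1-\ell}$.

It remains to write the LO problem as an LCP. On the affine space defined by (15), the slacks determine all the variables, and $\alpha_\ell$ is not constant. So some vector $\xi$ of slacks, including $\alpha_\ell$, is a system of affine coordinates. Write the other slacks as $A\xi+\bar q$ and the objective as $f^T\xi+\text{const}$, and put

$$M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}f\\ \bar q\end{pmatrix}.$$

At the maximizer of $\Phi-\omega t/\mu$, let $y=\mu(A\xi+\bar q)^{-1}$, taken coordinatewise. Stationarity says that $f-A^Ty=\mu\xi^{-1}$. Thus $(\xi,y)$ is the point of the central path with parameter $\mu$, and $\alpha_\ell$ is one of its coordinates. □

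For fixed $\ell$ the interval has length $2^{\Omega(n)}$. By Lemma 2.1, the theorem does not extend to any $\theta\notin[0,1]$.

## 5 An upper bound without condition numbers

We now show that Theorem 3.1 is nearly optimal. The argument is built on the polynomial

$$p(a):=a(a-\tfrac12)(a-1),\qquad p(0)=0,\qquad p(1-a)=-p(a).$$

Suppose that each $x_j$ were exactly a multiple of $\mu^{a_j}$. For odd $\ell$, the vector $\xi=p(D)^\ell x$ would then satisfy $\xi_j(M\xi)_j=-\mu\,p(a_j)^{2\ell}$, and (3) would force $p(a_j)=0$. We show that, away from a finite set, the path is close enough to pure powers for this reasoning to work with $\ell$ of order $\log(2nK)$.

### 5.1 Continuation to complex parameters

**Lemma 5.1** *There is a set $\Lambda$ of at most $n^22^{n+1}$ real numbers with the following property. If $\lambda_0$ is real and $\operatorname{dist}(\lambda_0,\Lambda)\ge R>0$, then all $x_j$ and $s_j$ extend to holomorphic functions without zeros on the complex disk $|\lambda-\lambda_0|<R$. On this disk each $u_j$ either is constant or omits both values $-1$ and $2$.*

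**Proof:** For $x\in\mathbb C^n$ put $s=Mx+q$, $\mu=x_1s_1$ and $J=\det(S+XM)=\det(S+MX)$. Let $Z$ be the zero set of the $n-1$ polynomials $x_js_j-x_1s_1$, $j\ge2$. By the inverse function theorem, near any of its points with $J\ne0$ the set $Z$ is a smooth curve with local coordinate $\mu$.

Let $V\subseteq Z$ be the Zariski closure of the central path. It is irreducible, because the path is connected and analytic. Since $J\ne0$ on the path, $V$ is a one-dimensional component of $Z$. The Bézout inequality [9] bounds the sum of the degrees of the components by the product of the degrees of the equations. Hence $\deg V\le2^{n-1}$.

Let $\widetilde V$ be the compact Riemann surface that normalizes the projective closure of $V$. It has at most $2^{n-1}$ points at infinity. A polynomial of degree at most $n$ that does not vanish identically on $V$ has at most $n2^{n-1}$ poles on $\widetilde V$, counted with multiplicity. It therefore has at most that many zeros.

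On the path, $Dx=Xu$ and $Ds=S(\mathbf 1-u)$, so $(S+MX)u=s$. By Cramer's rule, $u_j=J_j/J$, where $J_j$ and $J$ are polynomials in $x$ of degree at most $n$.

Let $\Pi\subset\widetilde V$ consist of the points at infinity, the zeros of $J$, and the zeros of those polynomials $J_j+J$ and $J_j-2J$ that do not vanish identically on $V$. This set has at most $(1+n+2n^2)2^{n-1}\le n^22^{n+1}$ elements. Define

$$\Lambda:=\{\log|\mu(z)|:\ z\in\Pi,\ \mu(z)\ne0,\infty\}.$$

All ramification points of the nonconstant meromorphic function $\mu$ lie in $\Pi$. So $\mu$ is a covering map over the complement of $\mu(\Pi)$. The map $\lambda\mapsto e^\lambda$ sends the disk into this complement. It therefore lifts to a holomorphic map from the disk to $\widetilde V\setminus\Pi$ that takes $\lambda_0$ to $x(\lambda_0)$. By uniqueness of lifts, this map agrees with the central path on the real diameter.

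On the disk, $x_js_j=e^\lambda\ne0$, and $u_j=J_j/J$ by the identity theorem. The last assertion follows from the choice of $\Pi$. □

### 5.2 Functions that are almost exponential

**Lemma 5.2** *Let $a\in\mathbb R$ and $\gamma>0$, let $\ell\ge1$ be an integer, and put $\rho=144\ell/\gamma$. Let $z$ be holomorphic without zeros on $|\zeta|<\rho$ and real for real $\zeta$. Assume that $z(0)=1$ and $|z'/z-a|\le\gamma/20$ on this disk. Put $Y=\big(p(d/d\zeta)^\ell z\big)(0)$. Then:*

*(i) $|Y|\le2\max\{|p(b)|^\ell:\ b\in\mathbb C,\ |b-a|\le\gamma\}$.*

*(ii) If $\operatorname{dist}(a,\{0,\frac12,1\})\ge\gamma$, then $Y/p(a)^\ell\ge(0.9)^{3\ell}$.*

**Proof:** Put $\delta=\gamma/20$.

(i) Write $z=e^{a\zeta}f$, so that $f(0)=1$ and $|f(\zeta)|\le e^{\delta|\zeta|}$. For $1\le k\le3\ell$, Cauchy's estimate on the circle of radius $4k/\gamma$ gives

$$|f^{(k)}(0)|\le k!\,e^{k/5}\Big(\frac{\gamma}{4k}\Big)^k\le\Big(\frac\gamma2\Big)^k.$$

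With $Q=p^\ell$ we have $Y=\sum_{k=0}^{3\ell}Q^{(k)}(a)f^{(k)}(0)/k!$. Also $|Q^{(k)}(a)|/k!\le\gamma^{-k}\max_{|b-a|\le\gamma}|Q(b)|$. Summing the geometric series proves (i).

(ii) List the roots of $p^\ell$, with multiplicity, as $\theta_0,\dots,\theta_{3\ell-1}$. Put $F_0=z$, $F_{k+1}=F_k'-\theta_kF_k$ and $w_k=F_k'/F_k$. Wherever these expressions are defined,

$$F_{k+1}=(w_k-\theta_k)F_k,\qquad w_{k+1}=w_k+v_k,\qquad v_k:=\frac{w_k'}{w_k-\theta_k}.$$

Let $r=\rho/2$, $h=24/\gamma$, $A=2\delta/\sqrt r$ and $d_k(\zeta)=r-kh-|\zeta|$. For $k<3\ell$ the disk $U_k=\{d_k>0\}$ contains $0$. We claim that on $U_k$ the function $F_k$ has no zeros and

$$|w_k-a|\le\gamma/10,\qquad|w_k'|\le A\,d_k^{-1/2}.\tag{17}$$

On $U_0$, Cauchy's estimate gives $|w_0'|\le\delta/r=\frac12Ar^{-1/2}$. Since $d_0\le r$, the claim holds for $k=0$.

Suppose that it holds for all $j<k$. Then $|w_j-\theta_j|\ge\gamma/2$ on $U_j$. So $F_k$ has no zeros on $U_k$, and $|v_j|\le(2A/\gamma)d_j^{-1/2}$ on $U_j$. Cauchy's estimate on a circle of radius $d_j/2$ yields $|v_j'|\le(6A/\gamma)d_j^{-3/2}$ on $U_j$.

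On $U_k$ we have $d_j=d_k+(k-j)h\le r$. Comparison with integrals gives

$$\sum_{j<k}d_j^{-1/2}\le\frac{2\sqrt r}h,\qquad\sum_{j<k}d_j^{-3/2}\le\frac2h\,d_k^{-1/2}.$$

Since $w_k=w_0+\sum_{j<k}v_j$, we obtain

$$|w_k-a|\le\delta+\frac{4A\sqrt r}{\gamma h}=\frac{4\delta}3\le\frac\gamma{10},\qquad
|w_k'|\le\Big(\frac A2+\frac{12A}{\gamma h}\Big)d_k^{-1/2}=A\,d_k^{-1/2}.$$

This proves the claim.

Finally, $Y=\prod_{k<3\ell}(w_k(0)-\theta_k)$. Each $w_k(0)$ is real, and (17) gives $(w_k(0)-\theta_k)/(a-\theta_k)\ge0.9$. This proves (ii). □

### 5.3 Bounding the exceptional set

We use Schottky's theorem [5, Chapter XII] in the following form. A holomorphic function on the unit disk that omits $0$ and $1$, and has modulus at most $1$ at the origin, is bounded on $|\zeta|\le\frac12$ by an absolute constant.

After an affine change of values, this and the Schwarz lemma give an absolute constant $C_1\ge1$ with the following property. If $f$ is holomorphic on $|\zeta|<R$, omits $-1$ and $2$, and has $f(0)\in(-1,2)$, then

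$$|f(\zeta)-f(0)|\le C_1|\zeta|/R\qquad(|\zeta|\le R/2).\tag{18}$$

**Theorem 5.1** *There is an absolute constant $C$ such that the following holds. Let $M\in P_*(\kappa)$, let (LCP) have an interior point, and let $0<\epsilon<1/4$. Then $\mathcal E_\epsilon$ is covered by at most $n^22^{n+1}$ intervals, each of length at most*

$$C\epsilon^{-2}\log\big(2n(1+4\kappa)\big).$$

**Proof:** Let $\ell$ be the least odd integer with $2^\ell>4nK$, and put

$$\beta=\epsilon/8,\qquad\gamma=\epsilon/500,\qquad\rho=144\ell/\gamma,\qquad R=20C_1\rho/\gamma .$$

Then $R=\mathcal O(\epsilon^{-2}\log(2nK))$, $R\ge2\rho$ and $R>\log(nK+2)$. Let $\Lambda$ be the set of Lemma 5.1. It suffices to show that $\lambda_0\notin\mathcal E_\epsilon$ whenever $\operatorname{dist}(\lambda_0,\Lambda)\ge R$. Write $a_j=u_j(\lambda_0)$ and $\mu_0=e^{\lambda_0}$.

If $a_j\ge2$, then Lemma 5.1 and continuity give $u_j\ge2$ on $(\lambda_0-R,\lambda_0+R)$. This contradicts Lemma 2.1. The case $a_j\le-1$ is excluded in the same way. So $a_j\in(-1,2)$ for all $j$, and (18) gives

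$$|u_j(\lambda_0+\zeta)-a_j|\le\gamma/20\qquad(|\zeta|<\rho).$$

Thus Lemma 5.2 applies to $x_j(\lambda_0+\zeta)/x_j(\lambda_0)$ with $a=a_j$, and to $s_j(\lambda_0+\zeta)/s_j(\lambda_0)$ with $a=1-a_j$.

Put $\xi=(p(D)^\ell x)(\lambda_0)$. The operator $p(D)$ annihilates the constant vector $q$, so $M\xi=(p(D)^\ell s)(\lambda_0)$. We distinguish two kinds of indices.

First let $|p(a_j)|\ge\beta/4$. Each linear factor of $p$ has modulus less than $2$ on $(-1,2)$. So $a_j$ and $1-a_j$ are at distance at least $\beta/16\ge\gamma$ from the roots of $p$. Since $\ell$ is odd and $p(1-a_j)=-p(a_j)$, Lemma 5.2(ii) gives

$$\xi_j(M\xi)_j\le-\mu_0\big(0.729\,|p(a_j)|\big)^{2\ell}.\tag{19}$$

Next let $|p(a_j)|<\beta/4$. We have $|p'(b)|\le13$ for $|b-\frac12|\le2$, and $13\gamma\le\beta/4$. So $|p|\le\beta/2$ within distance $\gamma$ of $a_j$ and of $1-a_j$. Lemma 5.2(i) gives

$$\xi_j(M\xi)_j\le4\mu_0(\beta/2)^{2\ell}.\tag{20}$$

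By (19), the inequality (20) in fact holds for every $j$.

Suppose now that some $a_i$ is at distance more than $\epsilon$ from the nearest root of $p$. Its distances to the other two roots are at least $\frac14$ and $\frac12$, so $|p(a_i)|>\beta$. Combining (3), (19) and (20), we find

$$(0.729\,\beta)^{2\ell}\le4nK(\beta/2)^{2\ell}.$$

Since $1.458^2>2$, this implies $2^\ell\le4nK$, contrary to the choice of $\ell$. □

Theorems 3.1 and 5.1 together prove (2).

## 6 Concluding remarks

For $\epsilon<1/4$, rounding the local exponents to $\{0,\frac12,1\}$ gives a fixed partition on each interval that avoids $\mathcal E_\epsilon$. By Theorem 5.1 one such interval is unbounded to the left, and by the rates established in [10] its partition is the optimal one. The threshold (1) says when the optimal partition becomes visible in the sizes of the variables. The bounds (2) say for how long, in total, the path can display no partition.

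Theorem 5.1 also applies to each weighted path $xs=\mu w$ with fixed $w>0$. Dividing row $j$ of $(M,q)$ by $w_j$ turns this path into a central path, and replaces $K$ by at most $K\max(w)/\min(w)$.

The entries of our examples differ by doubly exponential factors, so the examples do not conflict with bounds that are polynomial in the input length. Two quantitative questions remain open. One is the factor $\mathcal O(n^2\log n)$ between the two sides of (2) for fixed $\epsilon$. The other is the best base of the exponential in Theorem 4.1.
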